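# Optimal Error Bounds and Fractional-Bit Limits for Faithfully Rounded Two-Value Emulation of Grover's Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-point emulators of Grover's algorithm store $2^n$ amplitudes with $f$ fractional bits each. Choi, Lee, Choi and Lee showed that truncation produces an $\ell_2$ probability error of $O(2^{n-f})$. In this paper, we determine how far better rounding directions can improve this bound. We consider all emulators that keep the two-value structure of the state and round *faithfully*, that is, to an adjacent grid point, once per iteration. The directions may use memory, randomness or foresight. We measure the largest $\ell_2$ error over all iterations, with probabilities squared exactly, for large $n$ and a fixed number $n_s$ of solutions.

For one solution, the optimal error has order $\min\{1,2^{n-2f}\}$ when $f\le n-2$, and order $2^{(2n-4f)/3}$ when $n-1\le f\le 2n-O(1)$. At a small constant tolerance, half of the previously prescribed bits are therefore necessary and sufficient, up to an additive constant. The optimum is not monotone: adding one bit at $f=n-2$ multiplies it by $\Theta(2^{n/3})$. For $n\le f\le 3n/2-O(1)$, its exponent depends on whether $n_s$ is a perfect square. Finally, we show that the lower bounds fail if either faithfulness or the two-value structure is relaxed.

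## 1. Introduction

Classical emulators allow quantum algorithms to be tested before large quantum computers exist. A state-vector emulator stores $2^n$ amplitudes, so each bit of word length is paid for $2^n$ times. This makes the shortest usable word a basic design question.

Betelu [1] modelled the growth of rounding errors in low-precision circuit simulation, and Huffman, Pavlichin and Weissman [2] studied quantizers for the state vector. The closest work is that of Choi, Lee, Choi and Lee [3], who analysed a fixed-point emulator of Grover's search [4], called FP-Grover. They showed that its state has only two distinct amplitudes and that truncation gives a final $\ell_2$ error of $O(2^{n-f})$. For a tolerance $\varepsilon$, they proposed
$$f=\lceil n+\log_2(1/\varepsilon)-1.03\rceil. \tag{1}$$

These results describe one rounding rule. A designer could instead round to nearest, round stochastically [5], carry the remainder forward, or optimize every rounding direction in advance. To our knowledge, no lower bound covering all these choices was known.

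In this paper, we find the order of the best error that any such choice can achieve. Each iteration subtracts a slowly varying quantity from the nonsolution amplitude. While this quantity lies just above an integer, faithful rounding can correct the amplitude in only one direction. We show that the duration of these episodes determines the optimum.

Several ingredients have precedents. The recurrence is a discretised rotation, a kind of system studied for a fixed rounding rule by Reeve-Black and Vivaldi [6], among others. Controlling partial sums by rounding up or down is classical; see Knuth [7]. Our construction is a second-order feedback rule in the tradition of error spectrum shaping [8] and Sigma-Delta quantization [9]. It is familiar there that stability deteriorates as the input approaches an extreme quantizer level. Our contribution is to quantify this effect along Grover's trajectory, for all rules at once.

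Our contributions concern a fixed number of solutions and the largest error over the run:

1. **Universal Lower Bound:** We bound the error of every faithfully rounded two-value emulator from below. In particular, none is accurate with $f\le n/2$.
2. **Matching Construction:** One explicit rule, running on the FP-Grover datapath, attains the lower bound up to a constant factor. It does so for $f\le 3n/2-O(1)$, and for $f\le 2n-O(1)$ when the number of solutions is a perfect square.
3. **Design Guideline:** For tolerances between $C2^{-n}$ and a small constant, the minimum precision is $\frac12(n+\log_2(1/\varepsilon))+O(1)$.

Section 2 defines the model. Section 3 proves the bounds. Section 4 derives precision formulas and shows that both assumptions are needed. Section 5 concludes.

## 2. Faithful Fixed-Point Grover Emulation: A Preliminary

Throughout, the number $n_s$ of solutions is fixed and $n$ is sufficiently large. Constants, including those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $n_s$. We write $\{y\}$ for the fractional part of $y$ and $\|y\|$ for its distance to the nearest integer.

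### 2.1. Grover's Algorithm

Put
$$N=2^n,\qquad \sin^2\theta=\frac{n_s}{N},\qquad \omega=4\sin^2\theta,\qquad k_*=\frac{\pi}{4\theta}.$$
The algorithm performs $k=\lfloor\frac\pi4\sqrt{N/n_s}\rceil$ iterations, and $|k-k_*|<1$.

We measure amplitudes in units of $2^{-f}$. Suppose the solution amplitude is $a$ and the nonsolution amplitude is $b$. One iteration computes twice the mean after the oracle,
$$v=2b-\tfrac{\omega}{2}(a+b),$$
and returns $(a+v,\,v-b)$. The ideal amplitudes after $l$ iterations are [10]
$$a_l^*=2^{f-n/2}\frac{\sin((2l+1)\theta)}{\sin\theta},\qquad b_l^*=2^{f-n/2}\frac{\cos((2l+1)\theta)}{\cos\theta}.$$
The ideal decrement of the nonsolution amplitude is
$$x_l^*:=b_{l-1}^*-b_l^*=\tfrac\omega2(a_{l-1}^*+b_{l-1}^*)=R\sin(2l\theta),$$
where
$$R=\frac{\rho}{\cos\theta},\qquad \rho=2^{f+1-n}\sqrt{n_s}.$$
We also use
$$a_l^*-a_{l-1}^*=b_l^*+b_{l-1}^*=2^{f+1-n/2}\cos(2l\theta).$$

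### 2.2. Fixed-Point Arithmetic and Faithful Rounding

A *faithful run* is a sequence of integer pairs $(a_l,b_l)$, $0\le l\le k$, whose initial entries differ from $2^{f-n/2}$ by less than $1$, and which satisfies
$$\begin{aligned}
a_l&=a_{l-1}+2b_{l-1}-x_l+\xi_l, & x_l&=\tfrac\omega2(a_{l-1}+b_{l-1}),\\
b_l&=b_{l-1}-x_l+\eta_l, & &|\xi_l|<1,\quad|\eta_l|<1.
\end{aligned}\tag{2}$$
Thus each new amplitude is the floor or the ceiling of the exact result of one iteration on the stored state. We do not restrict how the directions are chosen.

The FP-Grover datapath rounds only the scalar $v$, so it has $a_0=b_0$ and $\xi_l=\eta_l$. We call such runs *single-rounding runs*. They include truncation, rounding to nearest, stochastic rounding of $v$ and first-order error feedback.

### 2.3. Measurement Error

The $\ell_2$ distance between the emulated and ideal probabilities after $l$ iterations is
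$$\ell_2(l)=4^{-f}\sqrt{n_s\,(a_l^2-a_l^{*2})^2+(N-n_s)(b_l^2-b_l^{*2})^2}.$$
We define $\mathcal E=\max_{0\le l\le k}\ell_2(l)$, and let $\mathrm{OPT}(n,f)$ be the minimum of $\mathcal E$ over all faithful runs. Reference [3] also truncates the squares; Section 4.1 treats that variant.

*Why All Iterations Are Counted.* Search with an unknown number of solutions measures after a random number of iterations [10], so intermediate states matter. Moreover, the final error alone cannot support a lower bound over all rules. Take $n_s=f=1$, start from $(1,1)$, round $v$ down once, and round it up ever after. The run jumps to $(2,0)$ and stays there. Its final error is $O(2^{-n})$, although it has not emulated the search.

## 3. Theoretical Analysis of the Optimal Rounding Error

Define
$$\lambda=R\theta^2\asymp2^{f-2n},\qquad J(y)=\min\Bigl\{\lambda^{-1/3},\ (\lambda\{y\})^{-1/4}+(1-\{y\})^{-1}\Bigr\},$$
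with $0^{-1/4}=\infty$.

**Theorem 1.** *For each fixed $n_s$ there is a constant $C_0$ such that the following hold for $n\ge C_0$ and integers $f\ge0$.*

*(a) If $\rho<1$, then $\mathrm{OPT}(n,f)\asymp\min\{1,2^{n-2f}\}$.*

*(b) If $\rho\ge1$ and $f\le2n-C_0$, then*
$$2^{-f}J(\rho)\lesssim\mathrm{OPT}(n,f)\lesssim2^{(2n-4f)/3}.$$
*In particular, $\mathrm{OPT}(n,f)\asymp2^{(2n-4f)/3}$ when $\rho$ is an integer.*

*(c) If $\rho\ge1$ and $f\le3n/2-C_0$, then $\mathrm{OPT}(n,f)\asymp2^{-f}J(\rho)$.*

*All upper bounds are attained by single-rounding runs.*

*Setup.* The numbers $2^i\sqrt{n_s}$ that lie below $1$ stay bounded away from $1$. Hence, in case (a), $R\le q$ for a constant $q<1$.

In cases (b) and (c), $\lambda$ is as small as we wish once $C_0$ is large, and $0<R-\rho\le\lambda/2$. If $\|\rho\|\le\lambda^{1/3}$, then both $J(R)$ and $J(\rho)$ have order $\lambda^{-1/3}$. Otherwise $\{R\}\asymp\{\rho\}$ and $1-\{R\}\asymp1-\{\rho\}$. We may therefore work with $J(R)\asymp J(\rho)$.

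Write $\alpha=\{R\}$, $\beta=1-\alpha$ and $z=k_*-l$. Then
$$x_l^*=R-g(z),\qquad g(z)=2R\sin^2(z\theta).$$
Since $2\lambda z\le g'(z)\le4\lambda z$ on $[0,k_*]$,
$$\lambda(z^2-z'^2)\le g(z)-g(z')\le2\lambda(z^2-z'^2)\qquad(0\le z'\le z\le k_*). \tag{3}$$

### 3.1. Accumulation of Errors near an Integer Level

This subsection uses only Eq. (2), and not the initial values. For an interval $I$ of indices in $[1,k]$, let $M(I)$ be the maximum of $|a_l-a_l^*|$ over $I$ and the index just before it. For an integer $m$ and a sign $\sigma=\pm1$, put
$$w_l^*=\sigma\bigl(a_l^*-a_{l-1}^*+m(2l-1)\bigr).$$

**Lemma 1.** *Let $I=\{p,\dots,p+2h\}$ with $h\ge1$, let $j$ be an integer, and let $\tau,\zeta>0$. Suppose that on $I$,*
$$\tau\le\sigma(x_l^*-m)\le\tfrac12,\qquad 2j+\zeta\le w_l^*\le2j+1-\zeta.$$
*Then $M(I)\ge\min\{\zeta h/2,\ \tau/\omega-1\}$.*

*Proof.* Write $M=M(I)$ and assume $M<\tau/\omega-1$. Eq. (2) gives
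$$a_l+a_{l-1}=(4/\omega-1)\,x_l+\xi_l. \tag{4}$$
The ideal sequence satisfies the same identity without $\xi_l$. Hence $|x_l-x_l^*|\le\omega(M+1)<\tau$ on $I$, and so $y_l:=\sigma(x_l-m)$ lies in $(0,1)$.

Consider the integers
$$u_l=\sigma(b_l+ml),\qquad w_l=\sigma\bigl(a_l-a_{l-1}+m(2l-1)\bigr).$$
By Eq. (2),
$$u_l-u_{l-1}=-y_l+\sigma\eta_l,\qquad w_l-2u_{l-1}=-y_l+\sigma\xi_l.$$
Both quantities are integers in $(-2,1)$. Therefore $u$ is nonincreasing on $I$, and $w_l\in\{2u_{l-1}-1,\,2u_{l-1}\}$.

If $u_{p+h}\ge j+1$, then $w_l\ge2j+1\ge w_l^*+\zeta$ for $p<l\le p+h$. Otherwise, $w_l\le2j\le w_l^*-\zeta$ for $p+h<l\le p+2h$. In either case, the sum of these $h$ differences $w_l-w_l^*$ telescopes to a difference of two errors $a-a^*$. Thus $2M\ge\zeta h$. ∎

*Resonant Intervals.* For $0<\tau\le10^{-3}$, call $I$ *$\tau$-resonant* if $|I|\ge2/\tau$ and, for some $m$ and $\sigma$, every $l\in I$ satisfies
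$$\sin(2l\theta)\ge10^{-3},\qquad \tau\le\sigma(x_l^*-m)\le8\tau.$$

**Lemma 2.** *If $I$ is $\tau$-resonant, then $M(I)\gtrsim1/\tau$.*

*Proof.* Within $I$,
$$w_l^*-w_{l+1}^*=\sigma(x_l^*+x_{l+1}^*-2m)\in[2\tau,16\tau].$$
So $w^*$ decreases by more than $3$ in total and passes completely through some interval $[2j+\frac14,2j+\frac34]$. It spends at least $1/(32\tau)-1$ consecutive indices there. Lemma 1 applies with $\zeta=1/4$ and $h\gtrsim1/\tau$. Finally, $\tau^2\ge4/k^2\ge\omega$, so $\tau/\omega-1\ge1/(2\tau)$. ∎

### 3.2. Impact on the Measurement Probability Distribution

Probabilities do not record signs, so one more step is needed. Let $T$ be the interval of indices $l\le k$ with $\sin((2l+1)\theta)\ge1/2000$.

**Lemma 3.** *There are constants $c>0$ and $f_0$ with the following property. If $f\ge f_0$ and $\mathcal E\le c$, then, after possibly negating the whole run, $|a_l-a_l^*|\lesssim2^f\mathcal E$ on $T$.*

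*Proof.* On $T$ we have $a_l^*\gtrsim2^f$, so the definition of $\mathcal E$ gives
$$\bigl||a_l|-a_l^*\bigr|\lesssim2^f\mathcal E. \tag{5}$$
It remains to exclude a change of sign. By Eq. (2),
$$a_{l+1}-2a_l+a_{l-1}=-x_l-x_{l+1}+2\eta_l+\xi_{l+1}-\xi_l.$$
Since $\mathcal E\le1$ implies $|a_l|\le2^{f+1}$, Eq. (4) shows that this second difference is $O(1+\omega2^f)$.

Suppose three consecutive terms in $T$ do not all have the same sign. By Eq. (5), their second difference has absolute value at least
$$2a_l^*-O\bigl(2^f(\mathcal E+\theta)\bigr)\gtrsim2^f.$$
This is impossible when $c$ is small and $f_0$ is large. ∎

Negation preserves Eq. (2). Hence, for $f\ge f_0$, a lower bound $M(I)\ge M_0$ from Section 3.1, on an interval where $\sin(2l\theta)\ge10^{-3}$, implies
$$\mathcal E\gtrsim\min\{1,2^{-f}M_0\}. \tag{6}$$
We now prove the lower bounds of Theorem 1. Below, $C_1$ is a large constant.

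*Case $f<f_0$.* The stored solution probability is a multiple of $4^{-f}$. The ideal one moves from $2^{-n}$ to $(1-o(1))/n_s$ in steps of $O(\theta)$. It therefore comes within $o(1)$ of $\frac12\min\{4^{-f},1/n_s\}$, which gives $\mathcal E\gtrsim1$.

*Case $f_0\le f\le n/2+C_1$.* Put $c'=2^{-C_1-3}$ and take the $\asymp k$ indices with $c'\le\cos(2l\theta)\le2c'$. With $m=j=0$ and $\sigma=1$, these satisfy
$$R/2\le x_l^*\le\tfrac12,\qquad 2^{f+1-n/2}c'\le w_l^*\le\tfrac12.$$
Apply Lemma 1 with $\tau=R/2$, $\zeta=2^{f+1-n/2}c'$ and $h\asymp k$. Then $\zeta h\asymp2^f$ and $\tau/\omega\ge2^{f-2}/\sqrt{n_s}$. Taking $f_0$ large enough gives $M(I)\gtrsim2^f$, and so $\mathcal E\gtrsim1$.

*Case $f>n/2+C_1$ and $R<1$.* Take $\tau=10^{-3}R$, $m=0$, $\sigma=1$, and the indices with $10^{-3}\le\sin(2l\theta)\le2\cdot10^{-3}$. There are $\asymp1/\theta$ of them. Since $R/\theta\ge2^{C_1}$, they form a $\tau$-resonant interval for large $C_1$. Lemma 2 and Eq. (6) give $\mathcal E\gtrsim2^{-f}/R\asymp2^{n-2f}$. This completes the lower bound in (a).

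*Case $R\ge1$ and $f\le2n-C_0$.* We exhibit two intervals, both with $\sigma=-1$.

The first lies just before the last crossing of an integer. Let $z_0\in[0,k_*]$ satisfy $g(z_0)=\alpha$. Since $\alpha\le R/2$, we have $z_0\le2k_*/3$, and Eq. (3) gives $\lambda z_0\asymp\sqrt{\lambda\alpha}$. Let $h$ be the least positive integer with $\lambda h^2(z_0+h)\ge2$, and put $\tau=\lambda h(z_0+h)$. Then
$$\frac1\tau\asymp h\asymp\min\{\lambda^{-1/3},(\lambda\alpha)^{-1/4}\}.$$
In particular, $h\gtrsim\lambda^{-1/4}$ is large, and $h\lesssim\theta^{-2/3}=o(k)$. For $z_0+h\le z\le z_0+2h$, Eq. (3) yields
$$\lfloor R\rfloor-x_l^*=g(z)-g(z_0)\in[\tau,8\tau].$$
There are at least $h\ge2/\tau$ such indices, and they satisfy $\sin(2l\theta)=\cos(2z\theta)\ge1/3$. They form a $\tau$-resonant interval.

The second lies next to the peak. Let $h$ be the least positive integer with $h(\beta+\lambda h^2)\ge2$, and put $\tau=\beta+\lambda h^2$. Then
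$$\frac1\tau\asymp h\asymp\min\{\lambda^{-1/3},\beta^{-1}\}.$$
For $h\le z\le2h$,
$$\lfloor R\rfloor+1-x_l^*=\beta+g(z)\in[\tau,8\tau].$$
This interval is $\tau$-resonant unless $\tau>10^{-3}$. In that event, $1/\tau$ is bounded and the first interval already gives a bound at least as strong.

The larger of the two values of $1/\tau$ has order $J(R)$. Lemma 2 and Eq. (6) give $\mathcal E\gtrsim2^{-f}J(R)$, which is the lower bound in (b) and (c).

### 3.3. A Steering Rule for the Rounding Direction

We now construct a single-rounding run, starting from $a_0=b_0=\lfloor2^{f-n/2}\rfloor$. Define
$$d_l=b_l-b_l^*,\qquad e_l=\tfrac12\bigl[(a_l-b_l)-(a_l^*-b_l^*)\bigr].$$
In a single-rounding run, $a_l-b_l=a_{l-1}+b_{l-1}$. Consequently,
$$e_0=0,\qquad e_l=e_{l-1}+d_{l-1},\qquad d_l=d_{l-1}-\omega e_l+\eta_l,\qquad a_l-a_l^*=2e_l+d_l. \tag{7}$$
In particular, $e_l$ is known before iteration $l$ is performed.

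**Steering rule.** *At iteration $l$, set the target $t_l=\lfloor b_l^*\rfloor$ if $e_l>0$, and $t_l=\lceil b_l^*\rceil$ otherwise. Round $v$ in the direction that brings $b_l$ closest to $t_l$.*

**Lemma 4.** *Under the steering rule:*

*(i) $|d_l|\le3$ and $|e_l|\le3l$ for all $l\le k$.*

*(ii) If $e_l>0$ and $d_l>0$, then $d_{l-1}-d_l$ is positive and at least $\|x_l^*\|$. The symmetric statement holds when $e_l<0$ and $d_l<0$.*

*Proof.* Let $\hat d_l=d_{l-1}-\omega e_l$ be the error before rounding. If $b_l=t_l$, then $|d_l|<1$. If $b_l>t_l$, the rule has chosen the smallest admissible value, and $b_l>b_l^*$. Hence $0<d_l\le\hat d_l$. Similarly, $b_l<t_l$ implies $0>d_l\ge\hat d_l$. Therefore
$$|d_l|\le\max\{1,\ |d_{l-1}|+\omega|e_l|\}.$$

Define $\phi\le\theta$ by $\sinh\phi=\sin\theta$, and put
$$\bar d_l=\frac{\cosh((2l+1)\phi)}{\cosh\phi}\ge1,\qquad \bar e_l=\frac{\sinh(2l\phi)}{\sinh(2\phi)}.$$
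These satisfy $\bar e_l=\bar e_{l-1}+\bar d_{l-1}$ and $\bar d_l=\bar d_{l-1}+\omega\bar e_l$. By induction, $|e_l|\le\bar e_l$ and
$$|d_l|\le\bar d_l\le\cosh(\pi/2+o(1))<3.$$
This proves (i).

In (ii), we have $b_l>b_l^*\ge t_l$, so $d_l\le\hat d_l<d_{l-1}$. Since $d_{l-1}-d_l\equiv-x_l^*\pmod1$, the difference is at least $\|x_l^*\|$. The other sign is identical. ∎

*Shape of an Excursion.* Suppose $e_l>0$, and let $r<l$ be the last index with $e_r\le0$. Then $d_r>0$. By Lemma 4(ii), there is an index $s$ with $r<s\le l$ such that
$$d_r>d_{r+1}>\dots>d_{s-1}>0,\qquad d_i\le0\quad(s\le i<l).$$
So $e$ rises once and then never rises again before time $l$. Moreover,
$$e_l=e_s-\sum_{s\le i<l}|d_i|,\qquad e_s\le3(s-r),\qquad \sum_{r<i<s}\|x_i^*\|\le3. \tag{8}$$
Negative excursions are symmetric, so we treat only positive ones below.

### 3.4. Scaling Behavior of the Steered Error

**Lemma 5.** *Let $D\in\{1,3\}$ and $\kappa=R\,\omega^{(D-1)/2}$. If $\kappa\le q$ for a constant $q<1$, then*
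$$|e_l|\lesssim(\kappa l\theta)^{-1/D}\qquad(1\le l\le k).$$

*Proof.* For $1\le p\le k$, set
$$\nu_p=\min\{1,5p\theta\},\qquad h_p=\Bigl\lfloor\bigl(q/(\kappa\nu_p)\bigr)^{1/D}\Bigr\rfloor,\qquad B_p=[p,\min\{2p,k\}].$$
Then $h_p\ge1$, $h_p$ is nonincreasing in $p$, and $h_p\asymp(\kappa p\theta)^{-1/D}$.

Let $h=h_p$, and let $\Delta_h$ be the forward difference with step $h$. For $i,\,i+Dh\in B_p$, the formula for $b_i^*$ gives
$$|\Delta_h^Db_i^*|=\kappa\Bigl(\frac{\sin h\theta}{\sin\theta}\Bigr)^{D}\sin\bigl((2i+1+Dh)\theta\bigr).$$
The ratio of sines lies between a constant times $h$ and $h$. The last factor lies between a constant times $\nu_p$ and $\nu_p$. Hence $c_1\le|\Delta_h^Db_i^*|\le q$ for a constant $c_1>0$.

Since $d_i+b_i^*$ is an integer, $|\Delta_h^Dd_i|\ge\min\{c_1,1-q\}$. Thus the numbers $d_i,d_{i+h},\dots,d_{i+Dh}$ do not fit in an interval of length $c_2=\frac15\min\{c_1,1-q\}$. This has two consequences.

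**(A)** If $d$ is positive and decreasing on $[p,\tilde p]\subseteq B_p$, then $\tilde p-p\le C_2h_p$, where $C_2=3(3/c_2+1)$. Indeed, $d$ drops by more than $c_2$ in every $Dh_p$ steps, and it starts at no more than $3$.

**(B)** If $2p\le k$ and $p\ge4h_p$, then $\sum_{p\le i<2p}|d_i|\ge c_3p$, where $c_3=c_2/16$. Indeed, $[p,2p)$ contains at least $p/8$ disjoint progressions of the above form. Each has a term with $|d_i|>c_2/2$.

Now fix $l$ with $e_l>0$. Put $\delta=c_3/100$ and $p=\lceil\delta l\rceil$. It suffices to show that $e_l\lesssim h_p$. If $\delta l\le(C_2+4)h_p$, this follows from $e_l\le3l$. We may therefore assume $(C_2+4)h_p<p\le2\delta l$.

Take $r$ and $s$ as in Eq. (8), and let $p'=\max\{r,p\}$. We claim that
$$s-1\le p'+C_2h_p.$$
This is clear if $s-1<p'$. Otherwise, apply (A) to $[p',\min\{s-1,2p'\}]$ and use $C_2h_{p'}\le C_2h_p<p'$.

If $r\ge p$, the claim gives $e_l\le3(s-r)\lesssim h_p$, as required. If $r<p$, it gives $s\le2p\le4\delta l$. Applying (B) at $\lfloor l/2\rfloor$ and using Eq. (8), we obtain
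$$e_l\le12\delta l-c_3l/3<0,$$
a contradiction. ∎

**Lemma 6.** *If $R\ge1$ and $R\theta\le1/4$, then $|e_l|\lesssim(\lambda\alpha)^{-1/4}+\beta^{-1}$ for all $l\le k$.*

*Proof.* We may assume $\alpha>0$. By Eq. (8), it suffices to bound $s-r$.

At most $12$ indices in $(r,s)$ have $\|x_i^*\|\ge1/4$. So, unless $s-r$ is bounded, there is a subinterval $I$ with $|I|\gtrsim s-r$ on which $\|x_i^*\|<1/4$. Consecutive values $x_i^*$ differ by at most $2R\theta\le1/2$. They therefore have a common nearest integer $m$ on $I$, and $\sum_{i\in I}|x_i^*-m|\le3$.

If $m>\lfloor R\rfloor$, every term is at least $\beta$, and so $|I|\le3/\beta$.

Otherwise $R-m\ge\alpha$. At least half of the indices in $I$ satisfy $|x_i^*-m|\le y:=6/|I|$. Let $z'\le z''$ be the extreme values of $k_*-i$ among them. Both are positive, because $i\le k-1$. By Eq. (3),
$$\lambda(z''^2-z'^2)\le2y,\qquad 2\lambda z''^2\ge g(z'')\ge\alpha-y.$$
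If $y\le\alpha/2$, these give $z''-z'\le2y/(\lambda z'')\le4y/\sqrt{\lambda\alpha}$. If $y>\alpha/2$, they give $(z''-z')^2\le2y/\lambda\le4y^2/(\lambda\alpha)$. In both cases,
$$\frac{|I|}2-1\le z''-z'\le\frac{24}{|I|\sqrt{\lambda\alpha}}.$$
Hence $|I|\lesssim1+(\lambda\alpha)^{-1/4}$. ∎

*$\ell_2$ Error of the Steered Run.* If $f<n/2$, the run is identically zero, and $\mathcal E\le1$.

Suppose $f\ge n/2$. Lemma 4 and Eq. (7) give
$$|a_l-a_l^*|\le2|e_l|+3,\qquad |a_l|+|a_l^*|\lesssim2^f(l+1)\theta,\qquad |b_l^2-b_l^{*2}|\lesssim2^{f-n/2}.$$
It follows that
$$\ell_2(l)\lesssim2^{-f}\bigl(1+l\theta\,|e_l|\bigr). \tag{9}$$
Recall that $l\theta\lesssim1$. The three upper bounds now follow:

- In case (a), Lemma 5 with $D=1$ gives $\mathcal E\lesssim2^{-f}/R\asymp2^{n-2f}$.
- In case (b), $R\omega\asymp\lambda$ is at most $1/2$. Lemma 5 with $D=3$ gives $\mathcal E\lesssim2^{-f}\lambda^{-1/3}\asymp2^{(2n-4f)/3}$.
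- In case (c), Lemma 6 applies to the same run as well. Taking the smaller bound gives $\mathcal E\lesssim2^{-f}J(R)$.

This completes the proof of Theorem 1. ∎

## 4. Precision Optimization for Faithful FP-Grover Emulation

### 4.1. Equation for the Number of Fractional Bits

For $n_s=1$, we have $\rho=2^{f+1-n}$, and Theorem 1 gives the following orders.

| Precision | Order of $\mathrm{OPT}(n,f)$ |
|---|---|
| $0\le f\le n/2$ | $1$ |
| $n/2\le f\le n-2$ | $2^{n-2f}$ |
| $n-1\le f\le2n-C_0$ | $2^{(2n-4f)/3}$ |

In particular,
$$\mathrm{OPT}(n,n-2)\asymp2^{-n},\qquad \mathrm{OPT}(n,n-1)\asymp2^{-2n/3}.$$
The accuracy available at $f=n-2$ is not regained until $f=5n/4+O(1)$. A finer emulator cannot simply copy a coarser one, because the copied rounding errors need not be faithful on the finer grid.

*Precision Formula.* Let $L=\log_2(1/\varepsilon)$, and let $f_{min}$ be the least $f$ with $\mathrm{OPT}(n,f)\le\varepsilon$. Inverting the bounds gives, for a large enough constant $C$,
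$$f_{min}=\begin{cases}\dfrac{n+L}{2}+O(1), & C\le L\le n-C,\ \text{any fixed }n_s,\\[8pt] \dfrac n2+\dfrac{3L}4+O(1), & n+C\le L\le2n-C,\ n_s=1.\end{cases}\tag{10}$$
The first line is half of Eq. (1), up to an additive constant.

*Truncated Read-Out.* Suppose the squares are truncated to $f$ bits, as in [3]. Each solution probability then changes by less than $2^{-f}$. Our lower bounds use only those entries, and the argument for bounded $f$ is unchanged.

In the steered run with $f\ge n/2$, each nonsolution probability is $O(2^{-n})$. Truncation therefore changes $\ell_2(l)$ by $O(2^{-n/2})$. Hence Theorem 1(a) also holds for this read-out when $f\le3n/4$, and so does the first line of Eq. (10) when $L\le n/2-C$.

### 4.2. Dependence on the Number of Solutions

We use the following case of Ridout's theorem [11]. If $\chi$ is an irrational algebraic number and $\delta>0$, then $\|2^i\chi\|\ge2^{-\delta i}$ for all sufficiently large $i$.

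**Corollary 1.** *For fixed $n_s$ and $n\le f\le3n/2-C_0$,*
$$\mathrm{OPT}(n,f)=\begin{cases}\Theta\bigl(2^{2n/3-4f/3}\bigr), & n_s\text{ a perfect square},\\[2pt] 2^{n/2-5f/4+o(n)}, & \text{otherwise}.\end{cases}$$

*Proof.* In the first case, $\rho$ is an integer and Theorem 1(b) applies. In the second, Ridout's theorem gives $\|\rho\|\ge2^{-o(n)}$ uniformly in this range. Thus $\lambda^{-1/4}\le J(\rho)\le\lambda^{-1/4}2^{o(n)}$, and Theorem 1(c) applies. ∎

For example, at $f=n$, the best emulator with four solutions is worse than the best with two or three by a factor of $2^{n/12+o(n)}$.

### 4.3. Necessity of the Two Assumptions

The following constructions adapt the classical error-feedback principle [8, 9]. They show where the lower bounds stop.

**Proposition 1.** *Let $f\ge n/2$.*

*(i) If rounding errors below $1+\gamma$ units are allowed, where $0<\gamma\le1$, then $\mathcal E\lesssim2^{-f}/\gamma$ is attainable.*

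*(ii) If rounding stays faithful but the nonsolution amplitudes may take two values, then the $\ell_2$ error can be kept at $O(2^{-f})$ throughout the run.*

*Proof.* (i) Apply the steering rule to the larger admissible set. Its smallest element is at least $\gamma$ below the unrounded value, and its largest is at least $\gamma$ above. Lemma 4 still holds, and part (ii) of that lemma now also gives $d_{l-1}-d_l\ge\gamma$. Hence $s-r\le1+3/\gamma$, and Eq. (9) finishes the proof.

(ii) Let $v_l$ be twice the stored mean after the oracle in iteration $l$. Put $A_0=a_0^*$ and $A_l=A_{l-1}+v_l$, and store $a_l=\lfloor A_l\rfloor$. The rounding error is $\{A_{l-1}\}-\{A_l\}$, so this is faithful.

Round the nonsolution entries so that their sum is the floor of its unrounded value, choosing the smaller entries first for upward rounding. Do the same at initialization. By induction, these entries take at most two adjacent integer values. Let $B_l$ be their mean.

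The pair $(A_l,B_l)$ follows the exact iteration up to $O(1/N)$ per coordinate and per step, and its initial error is $O(1/N)$. The exact iteration preserves the norm $(n_sA^2+(N-n_s)B^2)^{1/2}$. The accumulated error in this norm is therefore $O(kN^{-1/2})=O(1)$. Every stored amplitude is within $O(1)$ units of its ideal value, which gives the claim for $f\ge n/2$. ∎

*Practical Design Implications.* At $f=\lceil n/2\rceil$, every faithful two-value emulator has error bounded away from zero. Either relaxation, with $\gamma$ fixed, lowers the error to $O(2^{-n/2})$. A design that aims to be accurate with fewer than $n/2$ bits must therefore give up one of the two assumptions.

Within the assumptions, the steering rule attains Eq. (10). Its rounding directions are computed from the ideal trajectory, but they depend only on $(n,f,n_s)$ and not on which items are solutions. They can be stored in $O(2^{n/2})$ bits. Our bounds are asymptotic, and we have not evaluated a hardware implementation.

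## 5. Conclusion

We determined how far the choice of rounding directions can improve faithfully rounded two-value emulation of Grover's algorithm, for a fixed number of solutions and with accuracy required at every iteration. Up to $f=n-O(1)$, the optimal error has order $\min\{1,2^{n-2f}\}$. This halves the precision prescribed for truncation, and no rule in the model does better by more than a constant number of bits. Beyond that point, the optimum jumps upward and depends on the binary expansion of $\sqrt{n_s}$.

The optimal order remains open for nonsquare $n_s$ when $3n/2-O(1)<f\le2n-O(1)$, where Theorem 1(b) leaves a gap. It is also open for every $n_s$ at higher precision.

## References

[1] S. I. Betelu, The limits of quantum circuit simulation with low precision arithmetic, arXiv:2005.13392 (2020).

[2] N. Huffman, D. Pavlichin, T. Weissman, Lossy compression for Schrödinger-style quantum simulations, arXiv:2401.11088 (2024).

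[3] S. Choi, K. Lee, J. Choi, W. Lee, Asymptotic error bounds and fractional-bit design for fixed-point Grover's quantum algorithm emulation, arXiv:2504.01430 (2025).

[4] L. K. Grover, A fast quantum mechanical algorithm for database search, in: Proceedings of the 28th ACM Symposium on Theory of Computing, 1996, pp. 212–219.

[5] M. Croci, M. Fasi, N. J. Higham, T. Mary, M. Mikaitis, Stochastic rounding: implementation, error analysis and applications, Royal Society Open Science 9 (2022) 211631.

[6] H. Reeve-Black, F. Vivaldi, Near-integrable behaviour in a family of discretised rotations, arXiv:1208.1132 (2012).

[7] D. E. Knuth, Two-way rounding, SIAM Journal on Discrete Mathematics 8 (1995) 281–290.

[8] W. E. Higgins, D. C. Munson, Noise reduction strategies for digital filters: error spectrum shaping versus the optimal linear state-space formulation, IEEE Transactions on Acoustics, Speech, and Signal Processing 30 (1982) 963–973.

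[9] I. Daubechies, R. DeVore, Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order, Annals of Mathematics 158 (2003) 679–710.

[10] M. Boyer, G. Brassard, P. Høyer, A. Tapp, Tight bounds on quantum searching, Fortschritte der Physik 46 (1998) 493–505.

[11] D. Ridout, Rational approximations to algebraic numbers, Mathematika 4 (1957) 125–131.
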